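# On Optimal Approximability of Data-Aware Global Explanation Objectives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Global explanations of a graph neural network can be selected by maximizing the average score of a set plus a non-negative submodular function. For $n$ candidates and a budget $k\ge\lceil (n+1)/2\rceil$, Lv and Chen (PVLDB 2023) proved an approximation factor that is exponentially small in $n$. A reduction to recent algorithms for cardinality constraints gives $0.464$, and no black-box use of such an algorithm can guarantee $0.4705$. We give a polynomial-time randomized algorithm with factor $1/2$ under the hypotheses of Lv and Chen, and no larger constant is achievable with polynomially many value queries. The proof rests on an additive inequality for all submodular functions: at any marginals, correlated sampling beats independent sampling by at most the value of a uniformly random set minus the mean value of the empty and full sets. For the specific objective used to explain the network, we obtain $3/4-\varepsilon$.

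## 1 INTRODUCTION

A global explanation of a graph neural network (GNN) is a collection of substructures that summarizes how the model recognizes a class. DAG-Explainer, due to Lv and Chen [16], scores a collection by the average confidence of the model in its members, together with terms for coverage, discrimination and size. This leads to the problem of maximizing

$$g(S)=\frac{1}{|S|}\sum_{i\in S}w_i+h(S),\qquad 1\le |S|\le k, \tag{1}$$

over subsets of $n$ candidates, where $w_i\ge0$ and $h$ is non-negative and submodular. In general $g$ is neither monotone nor submodular. The main theorem of [16, Theorem 2.9] states that, for $k\ge\lceil (n+1)/2\rceil$, the `RandomGreedy` algorithm has factor $(1-\frac{n+1}{2k})^{k-1}$.

This leaves open the best factor that an efficient algorithm can guarantee. Existing techniques suggest three approaches, and each falls short.

**Case 1. The analysis of `RandomGreedy` is sharpened.** No constant can be reached in this way. On some instances the algorithm obtains only an $O(\log n/n)$ fraction of the optimum (Proposition 3.2).

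**Case 2. The size of the optimum is guessed.** Fixing the denominator in (1) to this size $s$ gives a submodular problem with budget $s$ (Proposition 3.3). The algorithm of Aggarwal and Du [2] then yields $2\sqrt3-3-\varepsilon\approx0.464$. However, $s$ may be far below $n/2$ even though $k$ is large. For general budgets, no algorithm with polynomially many queries beats $\beta_*\approx0.4704$ [3, Corollary 8.6].

**Case 3. An algorithm for large budgets is applied to $h$.** When $k\ge n/2$, a factor arbitrarily close to $1/2$ is known for $h$ alone [3, 6]. These algorithms may return a set much larger than the optimum, which dilutes the average. Taking the better of their output and the heaviest singleton guarantees only about $1/3$ for $g$.

The difficulty is that the average requires a set of the right size, while the factor $1/2$ for $h$ requires freedom to change the size. We assign the two requirements to two different sets. The first has exactly the size of the optimum, and we bound its loss additively. The second is a random half of the candidates, and its value pays for that loss. The contributions are the following.

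- We prove an additive comparison inequality for submodular functions of arbitrary sign, with a linear term that can be sampled efficiently (Theorem 2.6).
- We give a polynomial-time **$1/2$-approximation** for (1) for every $k\ge\lceil (n+1)/2\rceil$ (Theorem 2.8). The constant is optimal (Proposition 3.1).
- We give a **$(3/4-\varepsilon)$-approximation** when $h$ is a monotone submodular function plus a non-increasing modular function, as in DAG-Explainer (Theorem 2.11). Guessing the size and applying [21] gives $1-1/e-\varepsilon$ for this class. The constant $3/4$ is optimal for the class at $k=\lceil (n+1)/2\rceil$.

## 2 MAXIMIZING AN AVERAGE PLUS A SUBMODULAR FUNCTION

This section fixes notation, proves the comparison inequality, and derives the two algorithms.

### 2.1 Preliminaries

Write $f_S(i)=f(S\cup\{i\})-f(S)$. A set function $f$ is submodular if $f_S(i)\ge f_{S'}(i)$ whenever $S\subseteq S'$ and $i\notin S'$. A non-negative submodular function is subadditive.

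**Definition 2.1.** An instance consists of a set $\mathcal U$ of $n\ge2$ elements, weights $w\in\mathbb R_{\ge0}^{\mathcal U}$, a submodular function $h:2^{\mathcal U}\to\mathbb R_{\ge0}$, and an integer $1\le k\le n$. Put $w(S)=\sum_{i\in S}w_i$, $a(S)=w(S)/|S|$ and $g=a+h$. A set $S$ is *feasible* if $1\le|S|\le k$. We denote a feasible maximizer of $g$ by $O$, and its value by $\mathrm{OPT}$.

A budget above $n$ can be replaced by $n$. The function $h$ is given by a value oracle that accepts every subset. Running time counts oracle calls, elementary operations on reals, and uniform random draws.

Products, maxima, exponentials and inequalities of vectors are coordinatewise, and $|x|=\sum_i x_i$. For $y\in[0,1]^N$, let $X(y)$ contain each $i\in N$ independently with probability $y_i$. The *multilinear extension* of $f:2^N\to\mathbb R$ is $F(y)=\mathbb E f(X(y))$. Its partial derivatives are

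$$\partial_iF(y)=\mathbb E\, f_{X(y)\setminus\{i\}}(i). \tag{2}$$

For submodular $f$, this gives

$$y\le z\ \Longrightarrow\ \nabla F(y)\ge\nabla F(z). \tag{3}$$

Integrating (3) along a segment gives

$$F(z)\le F(y)+\langle\nabla F(y),z-y\rangle\qquad\text{if } y\le z\text{ or }z\le y. \tag{4}$$

We use two standard procedures: randomized pipage rounding [1, 9], and projected online gradient ascent with adaptive steps [20, 23]. Proofs of both lemmas are included in Section 6.1.

**Lemma 2.2.** *There is a polynomial-time procedure $\mathtt{Round}(y)$ that makes no queries and returns a random set $S\subseteq N$ with $\Pr[i\in S]=y_i$ and $\lfloor|y|\rfloor\le|S|\le\lceil|y|\rceil$. It satisfies $\mathbb Ef(S)\ge F(y)$ for every submodular $f$.*

Let $P\subseteq[0,1]^N$ be non-empty, compact and convex, with $|N|\le n$. Suppose that for each $x\in P$ we can sample a vector $\hat q(x)$ with mean $q(x)$. The procedure $\mathtt{Ascent}(P,\hat q,L)$ starts at any $x^1\in P$. For $\ell=1,\dots,L$, it draws a fresh sample $\hat q^\ell=\hat q(x^\ell)$ and sets

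$$G_\ell=\sum_{r\le\ell}\|\hat q^r\|_2^2,\qquad x^{\ell+1}=\Pi_P\big(x^\ell+\sqrt{n/G_\ell}\;\hat q^\ell\big).$$

Here $\Pi_P$ is the Euclidean projection, and no move is made while $G_\ell=0$. The output is chosen uniformly from $x^1,\dots,x^L$.

**Lemma 2.3.** *If $\|\hat q(x)\|_\infty\le M$ always holds, then the output $x$ satisfies, for every fixed $o\in P$,*

$$\mathbb E\langle q(x),o-x\rangle\le\frac{3nM}{2\sqrt L}.$$

The procedure does not need to know $M$. We apply it only to sets of the form $\{x\in[0,1]^N:|x|=s\}$, onto which projection takes polynomial time.

### 2.2 Properties of the Multilinear Extension

In this subsection $f:2^N\to\mathbb R$ is an arbitrary submodular function. We write $\mathbf{\tfrac12}$ for the vector whose coordinates all equal $1/2$.

**Definition 2.4.** The *midpoint gain* of $f$ is

$$\Delta(f)=F(\mathbf{\tfrac12})-\frac{f(\emptyset)+f(N)}2 .$$

Adding a constant or a linear function to $f$ leaves $\Delta(f)$ unchanged. This is the reason the average in (1) will cause no loss.

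We compare points of the cube using two paths, one rising from $\mathbf 0$ and one falling from $\mathbf 1$. They are defined one coordinate at a time. Fix $\rho>1$ and a scalar $x\in[0,1]$, and let $p=x(1-x)$. For $t\in[0,1]$, put

$$\theta=\frac{\rho+t}{2},\qquad Q=1-t,\qquad R=\theta^2-pQ^2,\qquad d=\sqrt{R(0)/R(t)} .$$

Since $R\ge(\rho^2-1)/4>0$, these are smooth functions of $t$. Define the positive weights

$$\alpha=\frac{\theta d}{2R}\big(\theta+(1-x)Q\big),\qquad \beta=\frac{\theta d}{2R}\big(\theta+xQ\big),$$

and define the paths $u,v$ by

$$u(0)=0,\quad \theta u'=x\alpha,\qquad\qquad v(0)=1,\quad \theta v'=-(1-x)\beta . \tag{5}$$

Thus $u$ is non-decreasing and $v$ is non-increasing.

**Lemma 2.5.** *The paths have the following properties.*

*(a) $v-u=d$, and hence $0\le u\le v\le1$.*

*(b) $\alpha=d/2-Qv'$ and $\beta=d/2+Qu'$. In particular, $\alpha+\beta=-(Qd)'$.*

*(c) $(\rho+1)u+(\theta+xQ)d=x+\rho/2$ for all $t$. In particular, $\frac{\rho+1}2\big(u(1)+v(1)\big)=x+\frac\rho2$.*

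*(d) Both $x$ and $1/2$ lie in $[u(1),v(1)]$.*

*Proof.* Equation (5) reads

$$u'=\frac{d}{2R}(x\theta+pQ),\qquad v'=-\frac d{2R}\big((1-x)\theta+pQ\big).$$

Since $R'=\theta+2pQ$, we have $v'-u'=-dR'/(2R)=d'$. Together with $d(0)=1$, this proves (a).

Using $R+pQ^2=\theta^2$, we obtain

$$\frac d2-Qv'=\frac d{2R}\big(\theta^2+(1-x)\theta Q\big)=\alpha,\qquad \frac d2+Qu'=\frac d{2R}\big(\theta^2+x\theta Q\big)=\beta .$$

Their sum is $d-Qd'=-(Qd)'$, which proves (b).

The identity in (c) holds at $t=0$. Since $\rho+1=2\theta+Q$, the derivative of its left side is

$$(2\theta+Q)u'+(\tfrac12-x)d+(\theta+xQ)(v'-u')=\theta u'+\theta v'-x\alpha+(1-x)\beta,$$

where we used (b). This is zero by (5).

For (d), let $\delta=x-1/2$. By (c), the midpoint of $[u(1),v(1)]$ is $1/2+\delta/(\rho+1)$. Its distances to $1/2$ and to $x$ are $|\delta|/(\rho+1)$ and $\rho|\delta|/(\rho+1)$. The half-length of the interval is

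$$\frac{d(1)}2=\frac{\sqrt{\rho^2/4-p}}{\rho+1}\ge\frac{\rho\sqrt{1/4-p}}{\rho+1}=\frac{\rho|\delta|}{\rho+1},$$

which is at least both distances. □

For a vector $x\in[0,1]^N$, apply this construction to every coordinate. Then $u,v,d,\alpha,\beta$ become vectors, while $\theta$ and $Q$ remain scalars. Define

$$q_{f,\rho}(x)=\int_0^1\big(\alpha\,\nabla F(u)+\beta\,\nabla F(v)\big)\,\mathrm dt. \tag{6}$$

**Theorem 2.6.** *For every submodular $f:2^N\to\mathbb R$, every $\rho>1$, and all $x,o\in[0,1]^N$,*

$$F(o)\le F(x)+\rho\,\Delta(f)+\langle q_{f,\rho}(x),\,o-x\rangle. \tag{7}$$

*Proof.* We first bound $F(o)$ by the values at the ends of the two paths. Let

$$z=(\mathbf 1-o)u+ov,\qquad \Phi(t)=F(z(t)),\qquad A=\nabla F(u),\qquad B=\nabla F(v).$$

Then $z(0)=o$ and $u\le z\le v$. By (3), $B\le\nabla F(z)\le A$. Since $u'\ge0\ge v'$,

$$-\Phi'=\langle\nabla F(z),-ov'\rangle-\langle\nabla F(z),(\mathbf 1-o)u'\rangle\le\langle A,-ov'\rangle-\langle B,(\mathbf 1-o)u'\rangle. \tag{8}$$

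Also $z-u=od$ and $v-z=(\mathbf 1-o)d$, so (4) gives

$$\Phi\le F(u)+\langle A,od\rangle,\qquad \Phi\le F(v)-\langle B,(\mathbf 1-o)d\rangle. \tag{9}$$

Add $Q$ times (8) to the mean of the two inequalities in (9), and put $W=F(u)+F(v)$. Lemma 2.5(b) and then (5) give

$$\begin{aligned}
-(Q\Phi)'=\Phi-Q\Phi'&\le\tfrac12W+\langle A,o\alpha\rangle-\langle B,(\mathbf 1-o)\beta\rangle\\
&=\tfrac12W+\langle A,x\alpha\rangle-\langle B,(\mathbf 1-x)\beta\rangle+\langle\alpha A+\beta B,o-x\rangle\\
&=\tfrac12W+\theta W'+\langle\alpha A+\beta B,o-x\rangle\\
&=(\theta W)'+\langle\alpha A+\beta B,o-x\rangle .
\end{aligned}$$

Integrate over $[0,1]$ and write $\bar u=u(1)$ and $\bar v=v(1)$. We obtain

$$F(o)\le\frac{\rho+1}2\big(F(\bar u)+F(\bar v)\big)-\frac\rho2\big(f(\emptyset)+f(N)\big)+\langle q_{f,\rho}(x),o-x\rangle. \tag{10}$$

It remains to replace $\bar u,\bar v$ by $x,\mathbf{\tfrac12}$. We use Edmonds' greedy construction [10] on the box $[\bar u,\bar v]$. Number the coordinates and set

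$$\pi_i=\partial_iF(\bar v_1,\dots,\bar v_{i-1},\bar u_i,\dots,\bar u_{|N|}),\qquad \Lambda(y)=F(\bar u)+\langle\pi,y-\bar u\rangle .$$

For $\bar u\le y\le\bar v$, multilinearity and (3) give

$$F(y)=F(\bar u)+\sum_i(y_i-\bar u_i)\,\partial_iF(y_1,\dots,y_{i-1},\bar u_i,\dots,\bar u_{|N|})\ge\Lambda(y),$$

with equality at $y=\bar u$ and at $y=\bar v$. By Lemma 2.5(d), the box contains $x$ and $\mathbf{\tfrac12}$. Since $\Lambda$ is affine, Lemma 2.5(c) yields

$$F(x)+\rho F(\mathbf{\tfrac12})\ge\Lambda(x)+\rho\Lambda(\mathbf{\tfrac12})=\frac{\rho+1}2\big(\Lambda(\bar u)+\Lambda(\bar v)\big)=\frac{\rho+1}2\big(F(\bar u)+F(\bar v)\big).$$

Substituting this into (10) proves (7). □

To interpret the theorem, let $Y$ be any random set with marginals $x$. Take $o=\mathbf 1_Y$ in (7), take expectations, and let $\rho\downarrow1$. This gives

$$\mathbb Ef(Y)\le F(x)+\Delta(f).$$

Equality holds when $f$ is the cut function of a single edge and $Y$ is a uniformly random endpoint.

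**Lemma 2.7.** *Suppose $|f_S(i)|\le M$ for all $S$ and $i\notin S$. With $2|N|$ queries and polynomial time, one can sample a vector $\hat q_{f,\rho}(x)$ with mean $q_{f,\rho}(x)$ and all entries in $[-M,M]$.*

*Proof.* Treat each coordinate $i$ separately. By Lemma 2.5(b), $\alpha_i+\beta_i=-(Qd_i)'$ is a probability density on $[0,1]$. To draw $t$ from it, choose $\xi$ uniformly in $(0,1)$ and solve $Qd_i=\xi$. This is the equation $\theta=Q\sqrt{p_i+R_i(0)/\xi^2}$, which is linear in $t$.

Compute the vectors $u(t)$ and $v(t)$ from Lemma 2.5(a) and (c). Let $y=u(t)$ with probability $\alpha_i(t)/(\alpha_i(t)+\beta_i(t))$, and let $y=v(t)$ otherwise. Return $f_{X(y)\setminus\{i\}}(i)$ as the $i$-th entry. By (2) and (6), it has the required mean. □

### 2.3 Optimizing the General Objective

Algorithm 1 enumerates the size $s$ of the optimum and one of its elements $j$. Fixing $j$ keeps every candidate non-empty. It also produces a small surplus that absorbs the error of the ascent.

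> **Algorithm 1**
>
> **Input:** an instance with $k\ge\lceil (n+1)/2\rceil$, and $\varepsilon\in(0,1)$.
>
> **Output:** a feasible set.
>
> 1. Set $\rho=1+\varepsilon$ and $L=\lceil9n^2/\varepsilon^2\rceil$.
> 2. For each $j\in\mathcal U$, with $N=\mathcal U\setminus\{j\}$:
>    - Form the candidate $Y_j=\{j\}\cup\mathtt{Round}(\mathbf{\tfrac12})$, rounding over $N$.
>    - For each $s=1,\dots,k$:
>      - Let $f(S)=h(S\cup\{j\})+w(S\cup\{j\})/s$ for $S\subseteq N$.
>      - Let $P=\{x\in[0,1]^N:|x|=s-1\}$ and $x=\mathtt{Ascent}(P,\hat q_{f,\rho},L)$.
>      - Form the candidate $Z_{j,s}=\{j\}\cup\mathtt{Round}(x)$.
> 3. Return a candidate with the largest value of $g$.

**Theorem 2.8.** *Let $k\ge\lceil (n+1)/2\rceil$. Algorithm 1 runs in time polynomial in $n$ and $1/\varepsilon$, makes $O(n^5/\varepsilon^2)$ queries, and returns a feasible set $S$ with*

$$\mathbb E\,g(S)\ge\Big(\frac12+\frac1{4n}-\varepsilon\Big)\mathrm{OPT}.$$

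*In particular, $\varepsilon=1/(4n)$ gives a polynomial-time $1/2$-approximation.*

*Proof.* By Lemma 2.2,

$$|Z_{j,s}|=s,\qquad 1\le|Y_j|\le1+\Big\lceil\frac{n-1}2\Big\rceil=\Big\lceil\frac{n+1}2\Big\rceil\le k .$$

So every candidate is feasible. There are at most $n^2$ calls to `Ascent`, and each makes $O(nL)$ queries.

Let $s=|O|$, and let $j\in O$ maximize $h(\{j\})$. By subadditivity, $h(\{j\})\ge h(O)/n$. Consider the submodular function $f$ built for this pair $(j,s)$, and let $H$ be the multilinear extension of $S\mapsto h(S\cup\{j\})$. The weight term of $f$ does not affect the midpoint gain, so

$$\Delta:=\Delta(f)=H(\mathbf{\tfrac12})-\frac{h(\{j\})+h(\mathcal U)}2 .$$

*The random half.* Lemma 2.2 and $h(\mathcal U)\ge0$ give

$$\mathbb E\,h(Y_j)\ge H(\mathbf{\tfrac12})\ge\Delta+\frac{h(O)}{2n}.$$

Every element belongs to $Y_j$ with probability at least $1/2$, so

$$\mathbb E\,a(Y_j)\ge\frac{\mathbb E\,w(Y_j)}n\ge\frac{w(\mathcal U)}{2n}\ge\frac{a(O)}{2n}.$$

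Adding the two bounds gives

$$\mathbb E\,g(Y_j)\ge\Delta+\frac{\mathrm{OPT}}{2n}. \tag{11}$$

Since $Y_j$ is feasible, (11) also shows that $\Delta\le\mathrm{OPT}$.

*The set of size $s$.* We first bound the marginals of $f$. For $S\subseteq N$ and $i\in N\setminus S$, submodularity and $h(\emptyset)\ge0$ give

$$f_S(i)\le h(\{i\})+w_i=g(\{i\})\le\mathrm{OPT}.$$

Since $2k\ge n$, every non-empty set is a union of at most two feasible sets. Non-negativity and subadditivity therefore give

$$f_S(i)\ge-h(S\cup\{j\})\ge-2\,\mathrm{OPT}.$$

The point $o=\mathbf 1_{O\setminus\{j\}}$ lies in $P$ and satisfies $F(o)=\mathrm{OPT}$. Lemmas 2.3 and 2.7, with $M=2\,\mathrm{OPT}$, give

$$\mathbb E\langle q_{f,\rho}(x),o-x\rangle\le\varepsilon\,\mathrm{OPT}.$$

Because $|Z_{j,s}|=s$, we have $g(Z_{j,s})=f(Z_{j,s}\setminus\{j\})$. Lemma 2.2 and Theorem 2.6 now yield

$$\mathbb E\,g(Z_{j,s})\ge\mathbb EF(x)\ge\mathrm{OPT}-(1+\varepsilon)\Delta-\varepsilon\,\mathrm{OPT}\ge(1-2\varepsilon)\mathrm{OPT}-\Delta. \tag{12}$$

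The value of the output is at least the mean of $g(Y_j)$ and $g(Z_{j,s})$. Averaging (11) and (12) cancels $\Delta$ and proves the theorem. □

### 2.4 Optimizing the Explanation Objective

The objective of DAG-Explainer has more structure than (1). In this subsection we assume $k\ge n/2$ and

$$h(S)=f(S)+m(S),\qquad m(S)=c_0+\sum_{i\in\mathcal U\setminus S}c_i. \tag{13}$$

Here $f$ is non-negative, monotone and submodular and is given by an oracle, and the numbers $c_0,c_i\ge0$ are given. For a vector $y$ we write $m(y)=c_0+\langle c,\mathbf 1-y\rangle$.

The next lemma is the familiar continuous greedy estimate [8, 14], written with its linear term retained.

**Lemma 2.9.** *For $T>0$ and $x,o\in[0,1]^{\mathcal U}$,*

$$(1-e^{-T})F(o)\le F(\mathbf 1-e^{-Tx})+\langle q_T(x),o-x\rangle,$$

*where $q_T(x)=\int_0^Te^{t-T}e^{-tx}\,\nabla F(\mathbf 1-e^{-tx})\,\mathrm dt$. With $2n$ queries one can sample a vector with mean $q_T(x)$ whose $i$-th entry lies in $[0,f(\{i\})]$.*

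*Proof.* Let $y(t)=\mathbf 1-e^{-tx}$, so that $y'=xe^{-tx}$. Monotonicity and (4) give

$$F(o)\le F(y+oe^{-tx})\le F(y)+\frac{\mathrm d}{\mathrm dt}F(y)+\langle e^{-tx}\nabla F(y),o-x\rangle .$$

Multiply by $e^{t-T}$, integrate over $[0,T]$, and use $f(\emptyset)\ge0$. This proves the inequality.

To sample, draw $t\in[0,T]$ with density $e^{t-T}/(1-e^{-T})$. Return $(1-e^{-T})e^{-tx_i}f_{X(y(t))\setminus\{i\}}(i)$ in coordinate $i$. □

A larger $T$ recovers more of $f$, but it dilutes the average and lowers $m$. For each size $2\le s\le k$, let $\tau=(k/s)\ln4$. We balance these effects by using two of the following three settings.

| Setting | Used when | $T$ | $\phi(x)$ | $r$ | $\gamma$ |
|---|---|---|---|---|---|
| I | always | $1$ | $x$ | $s$ | $1$ |
| II | $\tau\le3$ | $\tau$ | $\mathbf 1-e^{-\tau x}$ | $k$ | $(1-e^{-\tau})s/k$ |
| III | $\tau>3$ | $3$ | $\max\{x,\mathbf 1-e^{-3x}\}$ | $\min\{k,3s\}$ | $1/3$ |

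In every setting, put $\mu=Te^{1-T}\le1$. The following elementary estimates are proved in Section 6.1.

**Lemma 2.10.** *(a) In each setting that is used, if $x\in[0,1]^{\mathcal U}$, $|x|=s$ and $y=\phi(x)$, then*

$$y\ge\mathbf 1-e^{-Tx},\qquad \frac yr\ge\frac{\gamma x}s,\qquad \mathbf 1-y\ge\mu(\mathbf 1-x),\qquad 1\le|y|\le r .$$

*(b) In Settings II and III, every $b\in[e/4,1]$ satisfies*

$$b(1-e^{-T})+(1-b)\min\{\gamma,\mu\}\ge\tfrac34 .$$

**Theorem 2.11.** *Let $h$ have the form (13), let $k\ge n/2$, and let $\varepsilon\in(0,1)$. In polynomial time and with $O(n^4/\varepsilon^2)$ queries, one can find a feasible set $S$ with $\mathbb E\,g(S)\ge(3/4-\varepsilon)\mathrm{OPT}$.*

*Proof.* For each $s=2,\dots,k$ and each of its two settings, run `Ascent` on $\{x\in[0,1]^{\mathcal U}:|x|=s\}$ with $L=\lceil9n^2/\varepsilon^2\rceil$ and

$$q(x)=q_T(x)+\frac\gamma s\,w-\mu c .$$

Form the candidate $\mathtt{Round}(\phi(x))$ from the output $x$. Return the best set among these candidates and all singletons.

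Each candidate is non-empty and has at most $r\le k$ elements, by Lemmas 2.2 and 2.10(a). There are at most $2n$ runs, each with $O(nL)$ queries. If $|O|=1$, the output is optimal. Otherwise, consider $s=|O|$ and $o=\mathbf 1_O$.

In either setting, Lemmas 2.2, 2.10(a) and 2.9 show that the candidate $S$ satisfies

$$\begin{aligned}
\mathbb E[g(S)\mid x]&\ge\frac{\langle w,\phi(x)\rangle}r+F(\phi(x))+m(\phi(x))\\
&\ge\frac\gamma s\langle w,x\rangle+F(\mathbf 1-e^{-Tx})+\mu\,m(x)\\
&\ge\gamma\,a(O)+(1-e^{-T})f(O)+\mu\,m(O)-\langle q(x),o-x\rangle .
\end{aligned}$$

The $i$-th sampled entry of $q$ is at most $f(\{i\})+w_i\le\mathrm{OPT}$. It is at least $-c_i\ge-m(\{j\})\ge-\mathrm{OPT}$, where $j$ is any element other than $i$. Lemma 2.3 therefore gives

$$\mathbb E\,g(S)\ge\gamma\,a(O)+(1-e^{-T})f(O)+\mu\,m(O)-\varepsilon\,\mathrm{OPT}. \tag{14}$$

We may assume $\mathrm{OPT}>0$. Let $b=f(O)/\mathrm{OPT}$, so that $a(O)+m(O)=(1-b)\mathrm{OPT}$.

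*Case i.* If $b\le e/4$, use Setting I. The right side of (14) equals $(1-b/e-\varepsilon)\mathrm{OPT}\ge(3/4-\varepsilon)\mathrm{OPT}$.

*Case ii.* If $b>e/4$, use the other setting. The same bound follows from (14) and Lemma 2.10(b). □

We now apply this to the explanation problem of [16]. It has a set $\mathcal I$ of data instances and a set $C$ of candidate substructures. Each candidate $i$ has a GNN score $w_i$ and two subsets $\mathit{support}(i)$ and $\mathit{denial}(i)$ of $\mathcal I$. For given $\lambda_1,\lambda_2,\lambda_3\ge0$, the objective is

$$J(S)=a(S)+\lambda_1\frac{|\bigcup_{i\in S}\mathit{support}(i)|}{|\mathcal I|}+\lambda_2\Big(1-\frac{\sum_{i\in S}|\mathit{denial}(i)|}{|\mathcal I|\,|C|}\Big)+\lambda_3\Big(1-\frac{|S|}{|C|}\Big).$$

The second term is non-negative, monotone and submodular. The last two terms are modular, non-increasing and non-negative. Hence $J-a$ has the form (13).

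**Corollary 2.12.** *For $k\ge\lceil(|C|+1)/2\rceil$, the objective $J$ admits a polynomial-time $(3/4-\varepsilon)$-approximation in expectation.*

The corresponding factor in [16, Corollary 2.10] is exponentially small in $|C|$.

## 3 THEORETICAL EVALUATION

We assess the guarantees by answering three questions.

1) Can the constants $1/2$ and $3/4$ be increased?
2) Could `RandomGreedy` reach a constant factor?
3) What happens for smaller budgets?

### 3.1 Optimality of the Factors

We use two known lower bounds. For every fixed $\delta>0$, each of the following tasks requires exponentially many value queries, even for randomized algorithms.

- **(H1)** Approximating the unconstrained maximum of a non-negative submodular function within $1/2+\delta$, even if $h(S)=h(\mathcal U\setminus S)$ for all $S$ [11].
- **(H2)** Approximating $\max\{h(S):|S|\le n/2\}$ within $3/4+\delta$, for even $n$ and non-negative monotone submodular $h$. This is the symmetry-gap theorem of [22] applied to $\min\{|S|,1\}$ on two elements with budget one; see also [13, 15].

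**Proposition 3.1.** *Fix $\delta>0$. With polynomially many queries, the factor $1/2+\delta$ is impossible in Theorem 2.8, for every choice of budgets $k=k(n)\ge\lceil (n+1)/2\rceil$. Likewise, the factor $3/4+\delta$ is impossible in Theorem 2.11 for $k=\lceil (n+1)/2\rceil$.*

*Proof.* Take $w=0$. If $h$ is symmetric, then $2h(S)\ge h(\emptyset)+h(\mathcal U)=2h(\emptyset)$ for every $S$. So $h$ has a maximizer other than $\emptyset$ and $\mathcal U$. That set or its complement is a feasible maximizer, and the first claim follows from (H1).

For the second claim, take $m=0$ and $n$ even, so that $k=n/2+1$. If the output has $k$ elements, delete one uniformly at random. By submodularity and non-negativity, this retains at least a $1-1/k$ fraction of the value in expectation. For large $n$, the result contradicts (H2). □

The proposition also holds if the weights must be distinct and positive, as in [16]. Weights below $\eta\max_i h(\{i\})$ change every value by at most $\eta\,\mathrm{OPT}$, and $\eta>0$ can be arbitrarily small.

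### 3.2 Comparison with `RandomGreedy`

`RandomGreedy` [6, 16] performs $k$ iterations. Each forms a pool of the $k$ unselected elements with the largest non-negative marginal gains, padded with dummies if necessary, and adds a uniformly random member. We take $a(\emptyset)=0$.

**Proposition 3.2.** *There are instances with $k=(n+1)/2$ on which `RandomGreedy` has expected value $O(\log n/n)\cdot\mathrm{OPT}$.*

*Proof.* Let $n=2k-1$ and $h(S)=|S|/n^2$. Give one element weight $1$, and give the others distinct weights in $(0,1/n^2)$. Then $\mathrm{OPT}\ge1$.

Until the heavy element is selected, at least $k$ unselected elements remain and all have positive marginal gain. Each such iteration therefore adds an element, and it adds the heavy one with probability at most $1/k$. If this happens in iteration $\ell$, the final set has at least $\ell$ elements. The expected value is thus at most

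$$\sum_{\ell=1}^k\frac1{k\ell}+\frac1{n^2}+\frac1n=O\Big(\frac{\log n}n\Big).\qquad\square$$

### 3.3 Arbitrary Budgets

**Proposition 3.3.** *When $k$ is unrestricted, problem (1) admits a polynomial-time $\kappa$-approximation if and only if non-negative submodular maximization under a cardinality constraint does.*

*Proof.* Suppose the latter problem has a $\kappa$-approximation. For every pair $(j,s)$, run it with budget $s-1$ on the non-negative submodular function $f$ of Algorithm 1. Its output $S$ satisfies $|S\cup\{j\}|\le s$, so $g(S\cup\{j\})\ge f(S)$. For $s=|O|$ and $j\in O$, we have $\mathbb Ef(S)\ge\kappa f(O\setminus\{j\})=\kappa\,\mathrm{OPT}$.

Conversely, solve (1) with $w=0$, and return the better of its output and $\emptyset$. □

For unrestricted budgets, the optimal factor therefore lies between $2\sqrt3-3$ [2] and $\beta_*\approx0.4704$ [3]. In particular, Theorem 2.8 cannot hold without a hypothesis on $k$.

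## 4 RELATED WORK

**Weakly submodular objectives.** Santiago and Yoshida [19] analyzed `RandomGreedy` for non-monotone weakly submodular functions. Lv and Chen [16] formulated (1) and derived their bound from that analysis. The submodularity ratio they use is of order $1/n$, which causes the exponential loss. Our proofs do not use this ratio.

**Submodular maximization.** Without constraints, the factor $1/2$ is achieved by double greedy [7] and is optimal [11]. Under a cardinality constraint, recent factors are $0.401$ [5], $4/9$ [3] and $2\sqrt3-3$ [2]. The preprint [24] addresses the exact threshold for down-closed constraints. All such guarantees for general budgets are subject to the bound $\beta_*$. Guarantees that depend on $k/n$ appear in [3, 6, 13, 14, 15]. Sums of submodular and linear functions are studied in [12, 21] for the monotone case and in [4, 18] for the non-monotone case.

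**Linear comparison inequalities.** Feeding an inequality with a linear remainder to an online learner is the framework of Pedramfar and Aggarwal [17]. Enclosing the comparator between a rising and a falling path comes from double greedy [7]. The results closest to Theorem 2.6 are those of Aggarwal and Lu [3] and Aggarwal and Du [2], who prescribe such paths from the learner's state. The latter paper also uses a greedy affine lower bound. We borrow these ideas.

The factor-$1/2$ inequality of [3] evaluates $F$ at $2x/(\mathbf 1+2x)$. This map nearly doubles small coordinates and sends $1$ to $2/3$, so it can shrink a weighted average to about one third. The new ingredient here is the path system (5), which allows the comparison to be made at $x$ itself and at the fixed point $\mathbf{\tfrac12}$. Theorem 2.11 combines known ingredients, namely the exponential path [8], a stopping time that depends on the density [14], and a separate weight for the linear part [12, 21], with a new trade-off between two output sizes.

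## 5 CONCLUSION

Under the hypotheses of the main theorem of [16], the optimal constant approximation factor for an average plus a non-negative submodular function is $1/2$ in the value-oracle model. It is attained by the better of a set of the optimal size and a random half of the ground set. For the explanation objective, a factor of $3/4-\varepsilon$ is achievable.

## REFERENCES

[1] A. Ageev and M. Sviridenko. 2004. Pipage Rounding: A New Method of Constructing Algorithms with Proven Performance Guarantee. *J. Comb. Optim.* 8, 3.

[2] V. Aggarwal and D. Du. 2026. A $(2\sqrt3-3)$-Approximation for Online and Offline Non-Monotone DR-Submodular Maximization. arXiv:2610.21072.

[3] V. Aggarwal and Y. Lu. 2026. Geometry-Dependent Online and Offline Approximation for Non-Monotone DR-Submodular Maximization. arXiv:2610.00545.

[4] K. Bodek and M. Feldman. 2022. Maximizing Sums of Non-monotone Submodular and Linear Functions: Understanding the Unconstrained Case. arXiv:2204.03412.

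[5] N. Buchbinder and M. Feldman. 2024. Constrained Submodular Maximization via New Bounds for DR-Submodular Functions. In *STOC*.

[6] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. 2014. Submodular Maximization with Cardinality Constraints. In *SODA*.

[7] N. Buchbinder, M. Feldman, J. Naor, and R. Schwartz. 2015. A Tight Linear Time (1/2)-Approximation for Unconstrained Submodular Maximization. *SIAM J. Comput.* 44, 5.

[8] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. 2007. Maximizing a Submodular Set Function Subject to a Matroid Constraint. In *IPCO*.

[9] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. 2011. Maximizing a Monotone Submodular Function Subject to a Matroid Constraint. *SIAM J. Comput.* 40, 6.

[10] J. Edmonds. 1970. Submodular Functions, Matroids, and Certain Polyhedra. In *Combinatorial Structures and Their Applications*.

[11] U. Feige, V. Mirrokni, and J. Vondrák. 2011. Maximizing Non-monotone Submodular Functions. *SIAM J. Comput.* 40, 4.

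[12] M. Feldman. 2018. Guess Free Maximization of Submodular and Linear Sums. arXiv:1810.03813.

[13] M. Feldman and A. Kuhnle. 2025. Bicriteria Submodular Maximization. arXiv:2507.10248.

[14] M. Feldman, J. Naor, and R. Schwartz. 2011. A Unified Continuous Greedy Algorithm for Submodular Maximization. In *FOCS*.

[15] Y. Filmus, R. Schwartz, and A. Smal. 2024. Separating Coverage and Submodular: Maximization Subject to a Cardinality Constraint. arXiv:2411.05553.

[16] G. Lv and L. Chen. 2023. On Data-Aware Global Explainability of Graph Neural Networks. *PVLDB* 16, 11, 3447–3460.

[17] M. Pedramfar and V. Aggarwal. 2024. From Linear to Linearizable Optimization: A Novel Framework with Applications to Stationary and Non-stationary DR-submodular Optimization. In *NeurIPS*.

[18] B. Qi. 2022. On Maximizing Sums of Non-monotone Submodular and Linear Functions. arXiv:2205.15874.

[19] R. Santiago and Y. Yoshida. 2020. Weakly Submodular Function Maximization Using Local Submodularity Ratio. In *ISAAC*.

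[20] M. Streeter and H. B. McMahan. 2010. Less Regret via Online Conditioning. arXiv:1002.4862.

[21] M. Sviridenko, J. Vondrák, and J. Ward. 2017. Optimal Approximation for Submodular and Supermodular Optimization with Bounded Curvature. *Math. Oper. Res.* 42, 4.

[22] J. Vondrák. 2013. Symmetry and Approximability of Submodular Maximization Problems. *SIAM J. Comput.* 42, 1.

[23] M. Zinkevich. 2003. Online Convex Programming and Generalized Infinitesimal Gradient Ascent. In *ICML*.

[24] The Optimal Approximation Threshold for Nonnegative DR-Submodular Maximization under Down-closed Convex Constraints. Preprint, arXiv:2612.50790.

## 6 SUPPLEMENTARY MATERIAL

### 6.1 Proofs

*Proof of Lemma 2.2.* While $y$ has two fractional coordinates $i,j$, consider the maximal segment of the cube through $y$ in direction $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$. Replace $y$ by a random endpoint of this segment, chosen so that the mean is $y$. This preserves $|y|$ and makes at least one more coordinate integral. The second derivative of $F$ along the segment is $-2\partial_i\partial_jF\ge0$, so the expectation of $F$ does not decrease.

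If one fractional coordinate $y_i$ remains, round it up with probability $y_i$ and down otherwise. This preserves the expectation of $F$ and gives the stated size. Every step preserves the marginals. □

*Proof of Lemma 2.3.* Initial steps with $G_\ell=0$ have $\hat q^\ell=0$ and contribute nothing to the sum below. For the other steps, let $\eta_\ell=\sqrt{n/G_\ell}$ and $D_\ell=\|x^\ell-o\|_2^2\le n$. Projection does not increase the distance to $o$, so

$$\langle\hat q^\ell,o-x^\ell\rangle\le\frac{D_\ell-D_{\ell+1}}{2\eta_\ell}+\frac{\eta_\ell}2\|\hat q^\ell\|_2^2 .$$

Since $1/\eta_\ell$ is non-decreasing, the first terms sum to at most $n/(2\eta_L)=\frac12\sqrt{nG_L}$. With $G_0=0$, we have $(G_\ell-G_{\ell-1})/\sqrt{G_\ell}\le2(\sqrt{G_\ell}-\sqrt{G_{\ell-1}})$, so the second terms sum to at most $\sqrt{nG_L}$. As $G_L\le nM^2L$,

$$\sum_{\ell=1}^L\langle\hat q^\ell,o-x^\ell\rangle\le\tfrac32nM\sqrt L .$$

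Given the past, $\hat q^\ell$ has mean $q(x^\ell)$. Take expectations and divide by $L$. □

*Proof of Lemma 2.10(a).* The first inequality follows from the definitions and $x\ge\mathbf 1-e^{-x}$.

The second is an equality in Setting I. In Setting II it follows from $\mathbf 1-e^{-\tau x}\ge(1-e^{-\tau})x$, which holds by concavity. In Setting III it follows from $y\ge x$ and $r\le3s$.

For the third, the inequality $e^{z-1}\ge z$ gives, for $\xi\in[0,1]$,

$$e^{-T\xi}=e^{1-T}e^{T(1-\xi)-1}\ge\mu(1-\xi).$$

Also $1-\xi\ge\mu(1-\xi)$. These two bounds cover all three maps.

Since $\tau\ge\ln4$, every setting has $y\ge\frac34x$. Hence $|y|\ge\frac34s\ge1$.

It remains to prove $|y|\le r$, which is immediate in Setting I. The concave function $1-4^{-z}-z$ vanishes at $0$ and at $1/2$, so it is non-positive for $z\ge1/2$. Therefore

$$n(1-4^{-k/n})\le k. \tag{15}$$

In Setting II, Jensen's inequality gives $|y|\le n(1-e^{-\tau s/n})=n(1-4^{-k/n})\le k$.

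In Setting III, $y\le3x$ gives $|y|\le3s$. Moreover $3s<k\ln4$, so $\sigma=s/n<2/3$. Let $\Gamma$ be the tangent line of the concave function $1-e^{-3\xi}$ at $\xi=\sigma$. Then $\Gamma(0)\ge0$ and $\Gamma(1)=1+e^{-3\sigma}(2-3\sigma)\ge1$. Hence $\Gamma(\xi)\ge\max\{\xi,1-e^{-3\xi}\}$ on $[0,1]$. By (15),

$$|y|\le\sum_i\Gamma(x_i)=n\Gamma(\sigma)=n(1-e^{-3s/n})\le n(1-4^{-k/n})\le k.\qquad\square$$

*Proof of Lemma 2.10(b).* In both settings $T\in[\ln4,3]$. The expression is affine in $b$ and is at least $3/4$ at $b=1$. It therefore suffices to take $b=e/4>0.679$. Since $e^{-3}<0.05$,

$$b(1-e^{-3})+\frac{1-b}3=\frac13+b\Big(\frac23-e^{-3}\Big)>\frac13+0.679\cdot0.616>\frac34. \tag{16}$$

*The term $\mu$.* Let $\psi(T)=b(1-e^{-T})+(1-b)Te^{1-T}$. Its derivative is

$$\psi'(T)=e^{-T}\big(b+(1-b)\,e\,(1-T)\big).$$

This changes sign at most once, from positive to negative. So the minimum of $\psi$ on $[\ln4,3]$ is at an endpoint. At $T=\ln4$, we have $1-e^{-T}=3/4$ and $\mu=(e/4)\ln4>3/4$. At $T=3$, we have $\mu=3e^{-2}>1/3$, and (16) applies.

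*The term $\gamma$.* In Setting III the claim is (16). In Setting II, let $z=k/s\in[1,3/\ln4]$. Since $b\ge2/3$ and $z\ge1$,

$$b(1-e^{-T})+(1-b)\gamma=(1-4^{-z})\Big(b+\frac{1-b}z\Big)\ge(1-4^{-z})\frac{2z+1}{3z}.$$

The right side is at least $3/4$ exactly when $(4-z)4^{z-1}\ge2z+1$. Put $\zeta=z-1\in[0,1.2]$. The exponential series gives $4^\zeta\ge1+\zeta+\frac34\zeta^2$. Hence

$$(3-\zeta)4^\zeta\ge3+2\zeta+\tfrac14\zeta^2(5-3\zeta)\ge3+2\zeta,$$

which is the required inequality. □

### 6.2 Discussion

Both algorithms make many more queries than the $O(kn)$ used by `RandomGreedy`. We have not optimized the exponents or evaluated the algorithms experimentally.

The optimality of $3/4$ concerns the oracle class (13) at $k=\lceil (n+1)/2\rceil$. It does not rule out a better factor for larger budgets, or for $J$ itself, whose coverage term is given explicitly. For pure coverage at budget $n/2$, the factor $0.7533$ is known [15].
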